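# NECESSARY AND SUFFICIENT CONDITIONS FOR A BERNSTEIN–VON MISES THEOREM IN RELATIVE ERROR FOR STABLE Geo/*G*/1 QUEUES WITH FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

A stable Geo/$G$/1 queue whose service time $S$ has finite variance is analyzed under a Dirichlet process prior whose base measure has finite mean. We ask when the posterior and the sampling distribution of the *logarithms* of waiting time probabilities have a common uniform Gaussian approximation, in probability. For arbitrary families of events whose probabilities exceed a fixed negative power of the sample size $n$, a necessary and sufficient condition is obtained. It is met by the subsets of $\{0,\dots,K_n\}$ whenever $nP(S>K_n)\to\infty$. The approximation extends to all levels up to $1+\varepsilon$ times the upper $1/n$ quantile of $S$ if and only if it holds simultaneously for all events, however rare. This happens if and only if the Cramér root $z_0$ exists and $z_0^S$ satisfies Lévy's condition for attraction to the normal law. The theorem of Conti (1999) on the generating function is recovered, and its exact range inside the disc of convergence is found.

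*AMS subject classifications.* Primary 62G20, 62G15; secondary 60K25, 62F15.

*Key words and phrases.* Queues, Bernstein–von Mises theorem, Dirichlet process, rare events, credible bands.

**1. Introduction and preliminaries.** Buffers in slotted communication systems are dimensioned so that overflow is very rare. An estimate of an overflow probability is informative only if its relative error is controlled, and the buffer sizes of interest often exceed every batch size observed. This paper studies how far into the tail the Gaussian approximation to a nonparametric posterior remains valid in this sense.

The model is that of Conti (1999).

1. The interarrival times $T_i$ are i.i.d., with $P(T_i=k)=\lambda(1-\lambda)^{k-1}$, $k\ge1$.
2. The service times $S_i$ are i.i.d., with probabilities $b(k)$, $k\geq1$, mean $\mu$ and probability generating function (p.g.f.) $B$.
3. The two sequences are independent, and $n$ terms of each are observed.

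If $\rho=\lambda\mu<1$, the equilibrium waiting time has p.g.f.

$$W(z)=\sum_{k\ge0}\mathscr W(k)z^k=\frac{(1-\rho)(1-z)}{1-\lambda-z+\lambda B(z)}.$$

For $g\ge0$ write $\mathscr W[g]=\sum_kg(k)\mathscr W(k)$, and identify sets with their indicators. The overflow probability is $G(K)=\mathscr W[(K,\infty)]$. True values carry the subscript $0$, and $S$ has law $b_0$. Throughout,

$$0<\lambda_0<1,\qquad \rho_0<1,\qquad b_0(1)<1,\qquad ES^2<\infty. \tag{1.1}$$

The third condition excludes a waiting time that is identically zero. Let $R$ be the radius of convergence of $B_0$. Let $z_0$ be the root greater than 1 of $1-\lambda_0-z+\lambda_0B_0(z)=0$, with $z_0=\infty$ if there is none. Call $\delta$ *admissible* if $\delta=1$ or $1<\delta<\min(R,z_0)$.

The main result of Conti (1999), his Theorem 3, is the almost sure convergence of the posterior law of $\sqrt n(W-\overline W_n)$ to a Gaussian process in $C[0,\delta]$. Here $\overline W_n$ is obtained by substituting posterior means, $1\le\delta<\min(\sqrt R,z_0)$, and the generating function of the base measure must have radius at least $R$. If $R=1$, then $\delta=1$ and sixth moments are assumed. Normality of $\mathscr W(k)$ is deduced for fixed $k$. For the exponential approximation to $G(K)$ only consistency is given. Bootstrap approximations of the posterior are studied in Conti (2004). Von Rohrscheidt and Wichelhaus (2017) prove posterior normality for transforms in the $M/G/1$ queue.

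In the frequentist literature, Pitts (1994) proves a functional limit theorem for the waiting time distribution function. Grandell (1979), Gaver and Jacobs (1988) and Csörgő and Teugels (1990) estimate the decay exponent and the resulting exponential approximation. The analogue of $B_0(z_0^2)<\infty$ is the classical sufficient condition for normality in that problem. Shimizu (2021) lets the level grow with the sample in a parametric ruin model. Huang, Lam and Liu (2024) show that the unobserved part of the input tail affects rare events for i.i.d. sums very differently under light and heavy tails.

The present paper goes beyond these results in three ways. All three assume (1.1) and a base measure with finite mean, and refer to the approximation in probability of Definition 1.

1. For arbitrary families of events of at least polynomially small probability, we give a necessary and sufficient condition for the Bernstein–von Mises theorem in relative error (Theorem 1). No regularity of the service time tail and no entropy bound is required.
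2. We prove a dichotomy (Theorem 2). The theorem always holds at levels exceeded by a diverging expected number of observed service times. Either it holds for all events at once, or it breaks down within any fixed factor greater than 1 of the upper $1/n$ quantile of $S$. An explicit condition separates the two cases.
3. We determine exactly the admissible $\delta$ for which the theorem holds for $W$ on $[0,\delta]$ (Theorem 3). Conti's almost sure statement is recovered under weaker hypotheses.

We use the compound geometric form of $W$. Put

$$\theta=\frac{\lambda}{1-\lambda},\qquad q_j=\theta\sum_{k>j}b(k),\qquad Q(z)=\sum_{j\ge1}q_jz^j,\qquad p=Q(1).$$

Then $W=(1-p)/(1-Q)$, the condition $\rho<1$ means $p<1$, and a finite $z_0$ solves $Q_0(z)=1$. Let $u_k(q)$ be the coefficient of $z^k$ in $1/(1-Q)$. Then $\mathscr W[g]=(1-p)\Phi(g;q)$, where

$$\Phi(g;q)=\sum_kg(k)u_k(q)=\sum_{\nu\ge0}\ \sum_{j_1,\dots,j_\nu\ge1}g(j_1+\dots+j_\nu)\,q_{j_1}\cdots q_{j_\nu}. \tag{1.2}$$

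Positive constants $c,C$ may depend on the true queue and may change from line to line. Proofs are in the Appendix.

**2. Prior assignments.** As in Conti (1999), $\lambda$ has a $Be(\alpha_1,\alpha_2)$ prior, and $b$ has an independent Dirichlet process prior with base measure $\beta$ on the positive integers. We assume only that

$$\sum_kk\beta(k)<\infty. \tag{2.1}$$

Let $N_j=\#\{i\le n:S_i>j\}$, $\hat\lambda=n/\sum_iT_i$ and $\hat q_j=\hat\theta N_j/n$. A hat denotes a quantity computed from these empirical values.

The posterior of $\lambda$ is $Be(n+\alpha_1,\sum_iT_i-n+\alpha_2)$. For $b$ we use the standard gamma representation; see, for example, Ray and van der Vaart (2021). Let $\omega_i$ be standard exponential variables and $\gamma_k$ gamma variables of shape $\beta(k)$, all independent, and put $\Gamma(i)=\omega_1+\dots+\omega_i$. Attaching $\omega_i$ to the $i$th largest service time gives the posterior draw

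$$q_j=\frac{\theta^*}{n}\Big(\Gamma(N_j)+\sum_{k>j}\gamma_k\Big),\qquad \theta^*=\frac{n\theta}{\Gamma(n)+\sum_k\gamma_k}. \tag{2.2}$$

Beyond the largest observation, the tail in (2.2) comes from the prior alone. The first lemma shows that its effect, at all levels, is at most that of a change of order $1/n$ in $q_1$.

LEMMA 1. (i) *Under* (2.1), *almost surely $\sum_k\gamma_kr^k<\infty$ for every $r>1$. If $\beta$ is finite and* (2.1) *fails, the series almost surely diverges for every $r>1$.*

(ii) *Let $q,e$ be nonnegative sequences with $q_1>0$ and $\chi=\sum_je_jq_1^{1-j}<\infty$. Let $q^\chi$ be $q$ with $q_1$ replaced by $q_1+\chi$. Then $u_k(q)\le u_k(q+e)\le u_k(q^\chi)$ for all $k$.*

REMARK 1. Part (i) is a case of the criterion of Feigin and Tweedie (1989). It shows that the radius of $\sum_k\beta(k)z^k$ governs the prior mean of $B$, but not its realizations, which are entire under (2.1). This differs from Theorem 1 of Conti (1999), which is stated there without proof and is not used here. We center at $\hat W$ because $\overline W_n(z)$ need not exist for any $z>1$.

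**3. Exact results for the first-order terms.** Put

$$t_j=P(S>j),\qquad x_j=nt_j,\qquad m=m_n=\min\{j\ge1:x_j<1\}.$$

Thus $m_n$ is the upper $1/n$ quantile of $S$. We take $n$ large enough that $m\ge2$. Sums over $j$ start at 1 unless otherwise indicated.

Write $u_k=u_k(q_0)$ and $u^{(2)}=u*u$. Since $\partial u_k/\partial q_j=u^{(2)}_{k-j}$, the sensitivity of $\log\Phi(g;\cdot)$ to $t_j$ is

$$d_j=d_j(g)=\frac{\theta_0}{\Phi(g;q_0)}\sum_{k\ge0}g(k+j)u^{(2)}_k\ge0. \tag{3.1}$$

With $f(s)=\sum_{j<s}d_j$, define

$$\begin{gathered}v_n(g)^2=Ef(S\wedge m)^2=\sum_{i,j<m}d_id_jt_{i\vee j},\qquad M_n(g)=\sum_jd_j\min(1,x_j),\\ \Lambda_n(g)=\frac{M_n(g)}{\sqrt n\,(1+v_n(g))}.\end{gathered} \tag{3.2}$$

The quantity $Ef(\max_{i\le n}S_i)$ lies between $(1-e^{-1})M_n$ and $M_n$. So $\Lambda_n$ compares the influence of the largest observation with the fluctuation of the whole sample.

Let $(\zeta_j)$ be a centered Gaussian sequence with covariance $t_{i\vee j}+\theta_0t_it_j$, and set

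$$Z_n(g)=\sum_{j<m}\Big(d_j(g)-\frac{\theta_0}{1-p_0}\Big)\zeta_j. \tag{3.3}$$

The variance of $\sum_{j<m}d_j\zeta_j$ lies between $v_n^2$ and $(1+\theta_0)v_n^2$. That of $\sum_{j<m}\zeta_j$ is bounded, because $ES^2<\infty$. Hence, uniformly in $g$ and $n$,

$$1+\{\operatorname{Var}Z_n(g)\}^{1/2}\asymp1+v_n(g). \tag{3.4}$$

For $z>1$ put $V_k=V_k(z)=\sum_{j=0}^kz^{2j}t_j$, and consider the condition

$$(\mathrm N_z)\qquad z^{2k}t_k=o(V_k)\quad\text{as }k\to\infty.$$

This is Lévy's condition $y^2P(X>y)=o(E[X^2;X\le y])$ for $X=z^S$. It holds if $B_0(z^2)<\infty$. It implies $V_{k+1}/V_k\to1$, hence $t_k\le z^{-2k}e^{o(k)}$ and $z^2\le R$.

LEMMA 2. *For $z>1$ the following are equivalent*:

(i) $(\mathrm N_z)$;

(ii) $\sum_jz^j\min(1,x_j)=o\big((nV_{m-1})^{1/2}\big)$;

(iii) $z^{2m}=o(nV_{m-1})$.

**4. Posterior linearization results.** For a nonnegative sequence $q'$ put

$$\Delta_j=n(q_j'-q_{0j})/\theta_0,\qquad \ell=n^{-1}\sum_jd_j\Delta_j,\qquad h(x)=\min(x,x^{1/3}).$$

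We consider perturbations that satisfy

$$|\Delta_j|\le D\min(x_j,x_j^{2/3})\qquad\text{for all }j. \tag{4.1}$$

The next lemma follows the weighted approximation method of Csörgő, Csörgő, Horváth and Mason (1986).

LEMMA 3. *The data, a posterior draw $q$, nonnegative sequences $q^-,q^+$ and independent copies $\zeta,\tilde\zeta$ of the Gaussian sequence can be constructed together, with $\tilde\zeta$ independent of the data, so that the following statements hold.*

(i) *With probability tending to one, $u_k(q^-)\le u_k(q)\le u_k(q^+)$ for all $k$.*

(ii) *Let $(q',\zeta')$ be $(\hat q,\zeta)$ or $(q^\pm,\zeta+\tilde\zeta)$. Then* (4.1) *holds with $D=O_P(1)$, and uniformly in $j$*

$$|\Delta_j-\sqrt n\,\zeta_j'I_{(j<m)}|\le O_P(1)h(x_j)+o_P(1)x_j/\sqrt n. \tag{4.2}$$

(iii) *We have $\sqrt n(\hat p-p_0)=\theta_0\sum_{j<m}\zeta_j+o_P(1)$ and $\sqrt n(p-\hat p)=\theta_0\sum_{j<m}\tilde\zeta_j+o_P(1)$.*

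The two remaining lemmas are deterministic. For admissible $\delta$ and $\kappa>0$, let

$$\mathscr F_n(\delta,\kappa)=\{g:\ 0\le g(k)\le\delta^k\text{ for all }k,\ \ \mathscr W_0[g]\ge n^{-\kappa}\}.$$

LEMMA 4. *Fix an admissible $\delta$, $\kappa>0$ and $D>0$. For all large $n$, all $g\in\mathscr F_n(\delta,\kappa)$ and all $q'$ satisfying* (4.1), *we have $v_n(g)\le C\sqrt n$ and*

$$\Big|\frac{\Phi(g;q')}{\Phi(g;q_0)}-1-\ell\Big|+\ell^2\le C_D\Big(n^{-1}\sum_{j:\Delta_j\ne0}d_jh(x_j)+n^{-11/20}\Big).$$

LEMMA 5. *Suppose that $z_0<\infty$ and that $(\mathrm N_{z_0})$ holds. Fix $D>0$. For all large $n$, all nonempty $A\subset\{0,1,\dots\}$ and all $q'$ satisfying* (4.1),

$$\Big|\log\frac{\Phi(A;q')}{\Phi(A;q_0)}-\ell\Big|\le C_D(1+\min A)\,n^{-2/3}.$$

**5. Bernstein–von Mises-type results.** Relative errors are measured by

$$X_n(g)=\sqrt n\log\frac{\mathscr W[g]}{\hat{\mathscr W}[g]},\qquad \hat X_n(g)=\sqrt n\log\frac{\hat{\mathscr W}[g]}{\mathscr W_0[g]}.$$

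DEFINITION 1. The *Bernstein–von Mises (BvM) property* holds over classes $\mathscr G_n$ if $X_n$ and $\hat X_n$ are defined and finite on $\mathscr G_n$ with probability tending to one, and there are centered Gaussian processes $Z_n'$ on $\mathscr G_n$, with nonrandom covariances, such that:

(a) the distance between the posterior law of $X_n$ and the law of $Z_n'$ tends to zero in probability;

(b) the distance between the sampling law of $\hat X_n$ and the law of $Z_n'$ tends to zero.

Here $\sigma_n(g)$ denotes the standard deviation of $Z_n'(g)$. The distance is the largest difference of expectations of a product-measurable functional $H$ with $|H|\le1$ and

$$|H(x)-H(y)|\le\sup_{g\in\mathscr G_n}\frac{|x(g)-y(g)|}{1+\sigma_n(g)}.$$

On the exceptional event the processes are set to zero. The property passes to subclasses. Since the covariance of $Z_n'$ is arbitrary, a failure of the property cannot be repaired by another deterministic normalization.

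THEOREM 1. *Assume* (1.1) *and* (2.1). *Let $\delta$ be admissible, $\kappa>0$ and $\mathscr G_n\subset\mathscr F_n(\delta,\kappa)$. The BvM property holds over $\mathscr G_n$ if and only if*

$$\sup_{g\in\mathscr G_n}\Lambda_n(g)\to0. \tag{5.1}$$

*In that case it holds with the process $Z_n$ of* (3.3).

REMARK 2. For a single linear statistic, negligibility of the largest term is the classical criterion for normality. Giné and Zinn (1989) prove the corresponding necessity for the bootstrap of the mean. In Theorem 1 the functionals are nonlinear and vary with $n$, and the class may consist of all sets of probability at least $n^{-\kappa}$.

The main result removes the lower bound on the probabilities.

THEOREM 2. *Assume* (1.1) *and* (2.1).

(a) *If $nP(S>K_n)\to\infty$, the BvM property holds, with $Z_n$, over all nonzero $g\ge0$ that vanish outside $\{0,\dots,K_n\}$.*

(b) *The following statements are equivalent.*

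(i) *The BvM property holds over all nonempty subsets of $\{0,1,\dots\}$.*

(ii) *For some $\varepsilon>0$, it holds over the singletons $\{k\}$, $0\le k\le(1+\varepsilon)m_n$.*

(iii) *The root $z_0$ is finite and $(\mathrm N_{z_0})$ holds.*

*Under* (iii), *statement* (i) *holds with $Z_n$.*

Statement (i) includes levels far above $\sqrt n$. There the standard deviation of the approximating normal law for $\log\mathscr W[A]$ diverges. Statement (ii) assumes no exponential moment; the existence of $z_0$ is part of the conclusion.

REMARK 3. Condition (2.1) is also necessary for (i). If it fails, Lemma 1 gives $\limsup_kq_k^{1/k}=1$ for a posterior draw. On $\{p<1\}$ the sequence $u_k(q)$ is positive and supermultiplicative, with $q_k\le u_k(q)\le1$. Hence $u_k(q)^{1/k}\to1$, whereas $u_k(\hat q)$ decays geometrically. Thus $X_n(\{k\})\to\infty$ as $k\to\infty$, wherever $X_n$ is defined. For suitable $k_n$, $X_n(\{k_n\})$ then tends to $+\infty$ in probability. This contradicts Definition 1, whether or not $\sigma_n(\{k_n\})$ is bounded.

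The choice $g_z(k)=z^k$ gives $\mathscr W[g_z]=W(z)$.

THEOREM 3. *Assume* (1.1) *and* (2.1), *and let $\delta$ be admissible.*

(a) *For $\delta>1$, the BvM property holds over $\{g_z:0\le z\le\delta\}$ if and only if $(\mathrm N_\delta)$ holds. Otherwise, and in particular if $\delta>\sqrt R$, it fails for the single function $g_\delta$.*

(b) *If $\delta=1$ or $B_0(\delta^2)<\infty$, then almost surely the posterior law of $\sqrt n(W-\hat W)I_{(Q(\delta)<1)}$ converges weakly in $C[0,\delta]$. The limit is centered Gaussian, with covariance kernel $E\varphi_y(S)\varphi_z(S)+\theta_0E\varphi_y(S)E\varphi_z(S)$, where*

$$\varphi_z(s)=\theta_0W_0(z)\sum_{j<s}\Big(\frac{z^j}{1-Q_0(z)}-\frac1{1-p_0}\Big).$$

*If also $\sum_k\beta(k)\delta^k<\infty$, then $\hat W$ may be replaced by $\overline W_n$.*

Part (b) contains the convergence asserted in Theorem 3 of Conti (1999). It is a short consequence of Lemma 1 and known bootstrap theory. Part (a) shows that the bound $\sqrt R$ in that theorem cannot be passed, and settles the endpoint when it is admissible.

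**6. Some applications to overflow probabilities.** Under condition (iii) of Theorem 2, all the $G(K)$ are covered at once. Otherwise $G(K)$ can depend appreciably on service times above $K$, and we impose a condition on the excess.

COROLLARY 1. *Assume* (1.1) *and* (2.1). *Suppose that $S$ is unbounded and that, for some $r>2$ and $C$,*

$$E[(S-k)^r\mid S>k]\le C\,(E[S-k\mid S>k])^r\qquad\text{for all }k.$$

*If $nP(S>K_n)\to\infty$, the BvM property holds over the sets $(K,\infty)$, $0\le K\le K_n$.*

The hypothesis holds for geometric laws, and whenever $t_k\asymp k^{-s}$ with $s>2$. The next result gives one credible band for all buffer sizes.

COROLLARY 2. *Assume* (1.1), (2.1) *and $z_0^2<R$. For $0<\alpha<1$, let $c_n$ be the posterior $(1-\alpha)$-quantile of $\sup_{K\ge0}|X_n((K,\infty))|/(K+1)$. Then the sampling probability of the event*

$$\hat G(K)e^{-c_n(K+1)/\sqrt n}\le G_0(K)\le\hat G(K)e^{c_n(K+1)/\sqrt n}\qquad\text{for all }K\ge0$$

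*tends to $1-\alpha$.*

**7. Application to geometric service times.** Let $t_j=r^j$ with $0<r<1$, and keep the nonparametric prior. Then $\rho_0=\lambda_0/(1-r)$ and $z_0=(1-\lambda_0)/r$. Condition $(\mathrm N_{z_0})$ reduces to $z_0^2r\le1$. Thus, for a stable queue, the BvM property holds over all events if and only if

$$\rho_0\ge\frac1{2-\lambda_0}.$$

At equality it holds although $B_0(z_0^2)=\infty$.

In lighter traffic, $z_0^2r>1$. For $1\le j\le k<m$ we have $d_j(\{k\})\asymp(k-j+1)z_0^j$. Hence $M_n\ge cz_0^k$ and $v_n\le\sum_jd_jt_j^{1/2}\le Cz_0^kr^{k/2}$, so $\Lambda_n(\{k\})\ge c(nt_k)^{-1/2}$. Apply Theorem 1 with $k=K_n\wedge(m-1)$. It shows that for these queues the condition $nP(S>K_n)\to\infty$ of Theorem 2(a) is also necessary.

## APPENDIX

PROOF OF LEMMA 1. For $s>0$,

$$E\exp\Big(-s\sum_k\gamma_kr^k\Big)=\prod_k(1+sr^k)^{-\beta(k)}.$$

Under (2.1) the product tends to 1 as $s\downarrow0$. Otherwise it is zero. This proves (i).

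For (ii), let $U=1/(1-Q)$ and $e(z)=\sum_je_jz^j$ as formal series, and write $\preceq$ for coefficientwise order. From $U=1+QU$ we get $q_1zU\preceq U$. Hence

$$e(z)U=\sum_je_jq_1^{1-j}z\,(q_1z)^{j-1}U\preceq\chi zU.$$

Therefore $U\preceq\sum_{l\ge0}U(e(z)U)^l\preceq\sum_{l\ge0}U(\chi zU)^l$. The last two series are $1/(1-Q-e(z))$ and $1/(1-Q-\chi z)$. □

PROOF OF LEMMA 2. Assume (i). Since $V_{k+1}/V_k\to1$, we have $\sum_{j>J}z^jt_j=o(z^{-J}V_J)$ as $J\to\infty$. Fix $\varepsilon\in(0,1)$, and let $J$ be the largest integer with $z^{2J}\le\varepsilon^2nV_{m-1}$. Then $J\to\infty$. Because $t_j<1/n$ for $j\ge m$,

$$V_J\le V_{m-1}+Cz^{2J}/n\le CV_{m-1}.$$

The sum in (ii) is thus at most $Cz^J+o(nz^{-J}V_J)\le(C\varepsilon+o(1))(nV_{m-1})^{1/2}$. This proves (ii). Its term $j=m-1$ gives (iii).

Assume (iii). If $S$ is bounded, (i) is trivial. Otherwise take $n=\lceil1/t_k\rceil$, so that $m>k$ and $t_k\le2/n$. Then $V_{m-1}\le V_k+Cz^{2m}/n$, and (iii) yields $z^{2m}/n=o(V_k)$. Finally, $z^{2k}t_k\le2z^{2m}/n$. □

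PROOF OF LEMMA 3. *Step* 1 (Service times). By Theorem 1 of Mason and van Zwet (1987), there are independent uniform variables $U_i$ and Brownian bridges $\mathbb B_n$ such that $N(x)=\#\{i\le n:U_i\le x/n\}$ satisfies

$$P\Big(\sup_{0\le x\le d}|N(x)-x-\sqrt n\,\mathbb B_n(x/n)|>C\log d+y\Big)\le Ce^{-cy}$$

for $1\le d\le n$ and $y>0$. Put $S_i=\min\{j:t_j<U_i\}$, so that $N_j=N(x_j)$. Summing over dyadic $d$ gives, uniformly on $[1,n]$,

$$N(x)-x=\sqrt n\,\mathbb B_n(x/n)+O_P(x^{1/3})=O_P(x^{3/5}).$$

For $x<1$ we have $N(x)\le xN(1)/(n\min_iU_i)=O_P(x)$.

By Komlós, Major and Tusnády (1975, 1976), there is a Brownian motion $\mathbb W$ with $\Gamma(i)-i-\mathbb W(i)=O(\log(2+i))$ almost surely. Take $(\Gamma,\mathbb W)$ independent of the preceding variables. Almost surely, $\sup_i\Gamma(i)/i<\infty$ and

$$\sup_{x,y\ge0}\frac{|\mathbb W(x)-\mathbb W(y)|}{\{(1+|x-y|)\log(2+x+y)\}^{1/2}}<\infty.$$

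Since $3/10<1/3$, it follows that $\Gamma(N(x))-N(x)=\mathbb W(x)+O_P(x^{1/3})$ uniformly on $[1,n]$. Also, $\Gamma(N(x))=O_P(x)$ uniformly on $[0,1]$.

*Step* 2 (Arrivals and prior). Use the central limit theorem for $\hat\lambda$, the normal approximation to the beta posterior, and quantile coupling. They give independent $N(0,(1-\lambda_0)^{-1})$ variables $\Xi,\tilde\Xi$ with

$$\sqrt n(\hat\theta/\theta_0-1)=\Xi+o_P(1),\qquad\sqrt n(\theta/\hat\theta-1)=\tilde\Xi+o_P(1).$$

Both are independent of the variables of Step 1, and $\tilde\Xi$ is independent of the data. Then

$$\sqrt n(\theta^*/\theta_0-1)=\Xi+\tilde\Xi-n^{-1/2}\mathbb W(n)+o_P(1).$$

Define

$$\zeta_j=\mathbb B_n(t_j)+t_j\Xi,\qquad\tilde\zeta_j=n^{-1/2}\{\mathbb W(x_j)-t_j\mathbb W(n)\}+t_j\tilde\Xi.$$

These sequences have the required covariance and independence.

Let $q_j^-=\theta^*\Gamma(N_j)/n$. Apply Lemma 1(ii) to $q^-$ and $e=q-q^-$, and let $q^+=(q^-)^\chi$. This gives (i). Since $q_1^-\to q_{01}>0$ in probability, Lemma 1(i) shows that $\chi$ and $p-\sum_jq_j^-$ are $O_P(1/n)$.

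For $q^-$,

$$\Delta_j=(\Gamma(N_j)-x_j)+(\theta^*/\theta_0-1)x_j+(\theta^*/\theta_0-1)(\Gamma(N_j)-x_j).$$

Since $x_j\le n$, the last term is $O_P(h(x_j))$. The estimates above now give (4.1) and (4.2). The computation for $\hat q$ is the same, with $\hat\theta$ and $N_j$. Passing to $q^+$ changes only $\Delta_1$, by $O_P(1)$. This proves (ii).

*Step* 3 (Linear forms). Let $d_j\ge0$ be arbitrary weights, with $v_n,M_n,\Lambda_n$ defined by (3.2), and let $L\ge1$. The indices with $x_j>L$, if any, form a segment $\{1,\dots,J\}$ with $J<m$. On $\{S>J\}$, which has probability above $L/n$, we have $f(S\wedge m)\ge\sum_{j\le J}d_j$. This gives the first of the bounds

$$\sum_{x_j>L}d_j\le v_n\sqrt{n/L},\qquad\sum_{x_j>L}d_jh(x_j)\le CL^{-1/6}\sqrt n\,v_n,\qquad\sum_{j<m}d_jt_j\le v_n. \tag{A.1}$$

The second follows by summing the first over the blocks $2^iL<x_j\le2^{i+1}L$. The third is the Cauchy–Schwarz inequality.

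Moreover, $\sum_{x_j\le L}d_jh(x_j)\le L^{1/3}M_n$ and $\sum_{j\ge m}d_jt_j\le M_n/n$. Therefore, uniformly over any families of weights on which $\sup\Lambda_n\to0$,

$$\sum_jd_jh(x_j)=o(\sqrt n(1+v_n)),\qquad\sqrt n\,\ell=\sum_{j<m}d_j\zeta_j'+o_P(1+v_n). \tag{A.2}$$

For $d_j\equiv1$, $v_n$ is bounded. Also $M_n/\sqrt n\le\varepsilon+\sqrt n\sum_{j>\varepsilon\sqrt n}t_j=\varepsilon+o(1)$ for each $\varepsilon>0$, because $ES^2<\infty$. Thus (A.2) gives (iii). □

PROOF OF LEMMA 4. Call a finite sequence $(j_1,\dots,j_\nu)$ a *path*, and its entries *steps*. Dividing the terms of (1.2) at $q_0$ by $\Phi(g;q_0)$ defines a probability $P_g$ on paths. Marking one step shows that

$$E_g\sum_{i\le\nu}H(j_i)=n^{-1}\sum_jd_jx_jH(j)\qquad\text{for }H\ge0. \tag{A.3}$$

Put

$$\Pi(q')=\prod_i(1+\Delta_{j_i}/x_{j_i}),\qquad\eta_j=\min(1,x_j^{-1/3}),\qquad Y=\sum_i\eta_{j_i}.$$

Under (4.1), $q_j'=0$ whenever $q_{0j}=0$, so $\Phi(g;q')/\Phi(g;q_0)=E_g\Pi(q')$. Moreover, $|\Delta_j|/x_j\le D\eta_j$ and $\Pi(q')\le e^{DY}$.

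*Step* 1 (Regular paths). Call $j$ *long* if $t_j\le n^{-1/10}$, and *short* otherwise. Short steps have $\eta_j\le n^{-3/10}$.

Admissibility gives $Q_0(\delta)<1$ and $\sum_jt_j^{1-s}\delta^j<\infty$ for some $s\in(0,1)$. For $\delta=1$ this uses $t_j=O(j^{-2})$. Hence $\sum_{j\text{ long}}q_{0j}\delta^j\le Cn^{-2c_0}$, where $c_0=s/20$.

Choose $c_1>0$ with $e^{2c_1}Q_0(\delta)<1$, and let $\nu'$ count the long steps. Recall that $\Phi(g;q_0)\ge n^{-\kappa}$. For fixed $D$ and large $n$,

$$E_g\big[e^{DY+c_1\nu}n^{c_0\nu'}\big]\le n^\kappa\sum_{l\ge0}\Big(\sum_jq_{0j}\delta^je^{D\eta_j+c_1}n^{c_0I_{(j\text{ long})}}\Big)^l\le\frac{n^\kappa}{1-e^{2c_1}Q_0(\delta)}.$$

Put $C_1=(\kappa+2)/c_1$ and $C_2=(\kappa+2)/c_0$; these do not depend on $D$. Let $\mathscr R$ be the set of paths with $\nu\le C_1\log n$ and $\nu'\le C_2$. Outside $\mathscr R$ we have $e^{c_1\nu}n^{c_0\nu'}\ge n^{\kappa+2}$. So for each fixed $D$ and large $n$,

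$$E_g[e^{DY};\mathscr R^c]\le1/n. \tag{A.4}$$

On $\mathscr R$ the short steps contribute at most $C_1n^{-3/10}\log n$ to $Y$. Thus $Y\le C_2+1$ there, for large $n$.

*Step* 2 (Expansion). Let $Y'$ be the part of $Y$ due to steps with $\Delta_j\ne0$, and let $\xi=\sum_i\Delta_{j_i}/x_{j_i}$. Then $E_g\xi=\ell$ by (A.3), and

$$|\Pi(q')-1-\xi|+\xi^2\le2D^2Y'^2e^{DY}.$$

On $\mathscr R$, the Cauchy–Schwarz inequality for the long steps gives

$$Y'^2\le2C_2\sum_{i:\Delta_{j_i}\ne0}\eta_{j_i}^2+2C_1^2n^{-3/5}\log^2n.$$

Take expectations, using (A.3) and $x_j\eta_j^2=h(x_j)$. Outside $\mathscr R$, use (A.4) with $D+2$. Since $\ell^2\le E_g\xi^2$, this proves the expansion. Finally,

$$v_n\le\sum_{j<m}d_jt_j^{1/2}\le\sqrt n\,E_gY\le C\sqrt n.\qquad\square$$

PROOF OF LEMMA 5. Write $z=z_0$. The series $Q_0$ is holomorphic in the disc of radius $z^2$. Since $q_{01}>0$, the only zero of $1-Q_0$ in the closed disc of radius $z$ is the simple zero $z$. Choose $r\in(z,z^{4/3})$ so that the same is true in the closed disc of radius $r$.

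For complex sequences put $\|e\|=\sum_j|e_j|r^j$. If $\|e\|$ is small, Rouché's theorem and the residue theorem give

$$u_k(q_0+e)=c_ez_e^{-k}+O(r^{-k})$$

uniformly in $e$ and $k$. As $\|e\|\to0$, we have $z_e\to z$ and $c_e\to1/(zQ_0'(z))$. Since $u_k\ge q_{01}^k>0$, the case $e=0$ gives

$$u_k\asymp z^{-k},\qquad u_k^{(2)}\asymp(k+1)z^{-k}. \tag{A.5}$$

Note that (A.5) needs only $z_0<R$.

Use the expansion for large $k$, and continuity in $e$ for the remaining $k$. This gives $u_k(q_0+e)=u_k(z/z_e)^k(1+o(1))$ as $\|e\|\to0$, uniformly in $k$. With $a=\min A$, the weights $u_k/\Phi(A;q_0)$, $k\in A$, sum to one and are at most $Cz^{a-k}$. Hence, uniformly in $A$,

$$\Phi(A;q_0+e)/\Phi(A;q_0)=(z/z_e)^a(1+o(1)).$$

So there is $\varepsilon_0>0$, independent of $A$, with the following property. The function $w\mapsto\Phi(A;q_0+we)/\Phi(A;q_0)$ has a holomorphic logarithm on $|w|<\varepsilon_0/\|e\|$ that vanishes at 0 and has modulus at most $a+1$. The derivative of this logarithm at 0 is $\sum_jd_je_j/\theta_0$. If $\|e\|\le\varepsilon_0/2$, Cauchy's estimates bound the Taylor remainder at $w=1$ by $C(a+1)\|e\|^2$.

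For $e=q'-q_0$ the derivative is $\ell$. By (4.1), $\|e\|\le\theta_0Dn^{-1/3}\sum_jt_j^{2/3}r^j$, and the series converges because $t_j\le z^{-2j}e^{o(j)}$. □

PROOF OF THEOREM 1. *Sufficiency.* By (A.2), the bound in Lemma 4 is $o((1+v_n)/\sqrt n)$, uniformly over $\mathscr G_n$. It is also $o(1)$, since $v_n\le C\sqrt n$. We may therefore take logarithms. For $q'=\hat q$ and $q'=q^\pm$ this gives, uniformly,

$$\sqrt n\log\frac{\Phi(g;q')}{\Phi(g;q_0)}=\sum_{j<m}d_j\zeta_j'+o_P(1+v_n). \tag{A.6}$$

By Lemma 3(i), (A.6) also holds for $q$, with $\zeta'=\zeta+\tilde\zeta$. Lemma 3(iii) accounts for the factor $1-p$. Let $\tilde Z_n$ be (3.3) computed from $\tilde\zeta$. Then, uniformly over $\mathscr G_n$,

$$\hat X_n=Z_n+o_P(1+v_n),\qquad X_n=\tilde Z_n+o_P(1+v_n).$$

The errors are bounded in terms of the measurable constants in (4.1) and (4.2). Since $\tilde Z_n$ is independent of the data, Definition 1 follows from (3.4).

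*Necessity.* Suppose that the BvM property holds, while $\Lambda_n(g_n)\ge c>0$ along a subsequence, with $g_n\in\mathscr G_n$. Write $g=g_n$ and put

$$\varepsilon_n=\frac{1+\sigma_n(g)}{\sqrt n},\qquad s_n=\frac{1+v_n(g)}{\sqrt n},\qquad\hat\Theta_n=\frac{\hat X_n(g)}{1+\sigma_n(g)},\qquad\Theta_n=\frac{X_n(g)}{1+\sigma_n(g)}.$$

Along a further subsequence, $\sigma_n/(1+\sigma_n)\to\tau\in[0,1]$. Then $\hat\Theta_n$ converges in law to $N(0,\tau^2)$. So does $\Theta_n$ given the data, in probability. If $\sqrt n\varepsilon_n$ is unbounded, then $\tau=1$.

Work on the space of Lemma 3, and put $\Psi=\Phi(g;q)/\Phi(g;q_0)$. We have

$$\log\Psi=\varepsilon_n(\hat\Theta_n+\Theta_n)-\log\frac{1-p}{1-p_0}.$$

By Lemma 3(iii), for all $y>0$,

$$\limsup_nP(|\log\Psi|>y\varepsilon_n)\le Ce^{-cy^2}. \tag{A.7}$$

We use the paths from the proof of Lemma 4. If $q'$ satisfies (4.1) with $D=O_P(1)$, then $E_g[\Pi(q');\mathscr R^c]\le1/n$ with probability tending to one. Uniformly on $\mathscr R$, the short steps contribute a factor $1+o_P(1)$ to $\Pi(q')$. There are at most $C_2$ other factors, each $O_P(1)$. Let $x_*=\min_ix_{j_i}$, with $x_*=\infty$ for the empty path.

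*Step* 1 ($\varepsilon_n\to0$). Choose $D\ge1$ so that the data event

$$\mathscr E_n=\{\hat\Theta_n\ge-D,\ N_j\le Dx_j\text{ for all }j\}$$

has probability at least $1/2$ for large $n$. The variable $H=\sup_i\Gamma(i)/i\ge1$ has an exponential tail, by Chernoff's bound. On $\mathscr E_n$ we have $E_g\Pi(q^+)\le(DH)^{C_2}+o_P(1)$. Hence, by Lemma 3(i),

$$\limsup_nP(\mathscr E_n,\log\Psi>y)\le C\exp(-ce^{y/C_2}).$$

Suppose $\varepsilon_n\ge\varepsilon>0$ along a subsequence. Then $\tau=1$. By conditional normality, the left side is at least $\frac12P(N(0,1)>D+(y+1)/\varepsilon)$. For large $y$ this is a contradiction.

*Step* 2 (Steps that are seldom observed). We show that, for fixed $0<l<L$,

$$P_g(l\le x_*\le L)=o(\varepsilon_n). \tag{A.8}$$

For $y\ge0$ put

$$q_j^{(y)}=\theta\,\frac{\Gamma(N_j)+(y-\omega_1)I_{(N_j\ge1)}}{\Gamma(n)-\omega_1},\qquad\Psi(y)=E_g\Pi(q^{(y)}).$$

The function $\Psi(\cdot)$ is independent of $\omega_1$. It is a power series with nonnegative coefficients, hence nondecreasing and convex. The sequences $q^{(1)}$ and $q^{(\omega_1)}$ satisfy (4.1) with $D=O_P(1)$.

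Uniformly in $j$, $q_j^\pm=q_j^{(\omega_1)}(1+O_P(1/n))$. Paths in $\mathscr R$ have $O(\log n)$ steps, so $\Psi=\Psi(\omega_1)+O_P(n^{-1}\log n)$. By Step 1, (A.7) therefore holds with $\Psi(\omega_1)-1$ in place of $\log\Psi$.

The event $N(l)=N(L)=1$ has probability tending to $le^{-L}>0$. On it, paths with $l\le x_*\le L$ have $\Pi(q^{(0)})=0$. On the same event, for $x_j\ge l$,

$$q_j^{(1)}/q_{0j}\ge\max\{(1+o_P(1))/x_j,\ 1-O_P(1)x_j^{-1/3}\}.$$

So $1/\Pi(q^{(1)})=O_P(1)$, uniformly over those of these paths that lie in $\mathscr R$.

If (A.8) fails, it follows that for some $c'>0$, along a subsequence,

$$P(\Psi(1)-\Psi(0)\ge c'\varepsilon_n)\ge2c'.$$

By monotonicity and independence,

$$(1-e^{-1})P(\Psi(1)<1-C'\varepsilon_n)\le P(\Psi(\omega_1)<1-C'\varepsilon_n).$$

For large $C'$ and $n$, this gives $P(\Psi(1)<1-C'\varepsilon_n)\le c'$. Convexity now yields, for every $y>1$,

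$$P\big(\Psi(\omega_1)-1\ge(c'(y-1)-C')\varepsilon_n\big)\ge c'P(\omega_1\ge y)=c'e^{-y}.$$

For large $y$ this contradicts the Gaussian tail bound. Thus (A.8) holds.

*Step* 3 (Steps that are not observed). By (A.8) there are $l_n\downarrow0$ and $L_n\uparrow\infty$ with $P_g(l_n\le x_*\le L_n)=o(\varepsilon_n)$. Put $\pi_n=P_g(x_*<l_n)$. Let $q_j^\circ=\hat q_j$ if $x_j>L_n$, and $q_j^\circ=q_{0j}$ otherwise.

With probability tending to one, $N(l_n)=0$. Then $\Pi(\hat q)$ vanishes when $x_*<l_n$, and equals $\Pi(q^\circ)$ when $x_*>L_n$. Uniformly on $\mathscr R$, $\Pi(q^\circ)=1+o_P(1)$ and $\Pi(\hat q)=O_P(1)$. Consequently,

$$E_g\Pi(\hat q)=E_g\Pi(q^\circ)-(1+o_P(1))\pi_n+o_P(\varepsilon_n).$$

Lemma 4, (4.2) and (A.1) give

$$E_g\Pi(q^\circ)=1+n^{-1/2}\sum_{x_j>L_n}d_j\zeta_j+o_P(s_n).$$

On the other hand, by Step 1,

$$E_g\Pi(\hat q)=1+\varepsilon_n\hat\Theta_n+\frac{\hat p-p_0}{1-p_0}+o_P(\varepsilon_n).$$

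Using Lemma 3(iii), we obtain

$$\varepsilon_n\hat\Theta_n=Z_n^\circ-(1+o_P(1))\pi_n+o_P(\varepsilon_n+s_n), \tag{A.9}$$

where $Z_n^\circ$ is centered normal with standard deviation $O(s_n)$.

Divide (A.9) by $\varepsilon_n+s_n$. Tightness shows that $\pi_n/(\varepsilon_n+s_n)$ is bounded. Comparing the means of subsequential limit laws shows that it tends to zero. If $\varepsilon_n/s_n\to\infty$ along a subsequence, then $\tau=1$, whereas (A.9) gives $\hat\Theta_n=o_P(1)$. Hence $\varepsilon_n=O(s_n)$, and $P_g(x_*\le L_n)=o(s_n)$.

Finally, fix $L\ge1$. For large $n$, steps with $x_j\le L$ are long. By (A.1), (A.3) and (A.4),

$$\frac{M_n}n\le E_g\#\{i:x_{j_i}\le L\}+\frac1n\sum_{x_j>L}d_j\le C_2P_g(x_*\le L)+\frac{L^{1/3}}n+\frac{s_n}{\sqrt L}.$$

Thus $\Lambda_n=M_n/(ns_n)$ has upper limit at most $L^{-1/2}$ for every $L$. This is a contradiction. □

PROOF OF THEOREM 2. For (a), normalize $\max g=1$. Since $u_0=1$ and $u_k\ge\theta_0t_k$ for $k\geq 1$, we have $g\in\mathscr F_n(1,1)$ for large $n$. Also $K_n<m$, and $d_j=0$ for $j>K_n$. Therefore $M_n=f(K_n+1)$ and $v_n\ge t_{K_n}^{1/2}M_n$. Hence $\Lambda_n\le(nt_{K_n})^{-1/2}$, and Theorem 1 applies.

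In (b), the implication from (i) to (ii) is immediate.

*Step* 1 [(iii) implies (i)]. Write $z=z_0$ and $a=\min A$. By (A.5), $\Phi(A;q_0)\asymp z^{-a}$. Then (3.1) gives

$$\begin{aligned}d_j(A)&\le C((a-j)_++1)z^{j\wedge a}&&\text{for all }j,\\ d_j(A)&\ge c(a-j+1)z^j&&\text{for }j\le a.\end{aligned} \tag{A.10}$$

Since $v_n^2\ge\sum_{i<m}d_i^2t_i$, for every $j\ge1$ we have

$$1+v_n(A)\ge c((a-j)_++1)V_{j\wedge a\wedge(m-1)}^{1/2}.$$

In particular, $1+v_n(A)\ge c(a+1)$.

By $(\mathrm N_z)$, $V_{l+i}\le Cz^iV_l$ for all $i,l\ge0$. Hence

$$\frac{d_j(A)}{1+v_n(A)}\le\frac{Cz^j}{V_{j\wedge(m-1)}^{1/2}},\qquad\sum_{j<m}\frac{z^j}{V_j^{1/2}}\le\frac{Cz^{m-1}}{V_{m-1}^{1/2}}.$$

By Lemma 2,

$$\sup_A\Lambda_n(A)\le C(nV_{m-1})^{-1/2}\sum_jz^j\min(1,x_j)\to0.$$

Lemma 5 and (A.2) now give (A.6) uniformly in $A$. The rest of the sufficiency proof of Theorem 1 applies unchanged.

*Step* 2 [A consequence of (ii)]. Assume (ii). If $S$ is bounded, $Q_0$ is a nonzero polynomial and (iii) holds. So let $S$ be unbounded.

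Every $k\le(1+\varepsilon)m$ is a sum of a bounded number of integers $j$ with $1\le j<m$, and each of these has $q_{0j}\ge\theta_0/n$. Thus the singletons in (ii) belong to $\mathscr F_n(1,\kappa)$ for some $\kappa$. Theorem 1 gives

$$\max_{k\le(1+\varepsilon)m}\Lambda_n(\{k\})\to0. \tag{A.11}$$

Put

$$\tau_k^2=E\Big(\sum_{j<S,\,j\le k}u^{(2)}_{k-j}\Big)^2.$$

For $k\ge1$ take $n=\lceil1/t_k\rceil$, so that $m>k$. Then $M_n(\{k\})\ge\theta_0/u_k$ and $v_n(\{k\})=\theta_0\tau_k/u_k$. By (A.1) and (A.3), $v_n(\{k\})\ge E_{\{k\}}\nu\ge1$. So $\Lambda_n(\{k\})\ge1/(2\sqrt n\tau_k)$, and (A.11) yields

$$t_k=o(\tau_k^2). \tag{A.12}$$

*Step* 3 (Existence of the root). We deduce an exponential moment from (A.12). The idea that a tail negligible relative to a convolution of itself must be light appears in Foss and Korshunov (2007).

For $r\ge1$ and $J\ge1$ define

$$F_J(r)=\sum_{k\le J}t_k(r^k-1),\qquad y_i=\sum_{l=i}^Ju_l^{(2)}.$$

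For $k\le J$ we have $\tau_k^2\le Ey_{(k+1-S)_+}^2$. If $i=k+1-S\ge1$, write $r^k-1=r^i(r^{S-1}-1)+(r^i-1)$. Since $E[r^{S-1}-1;S\le J]\le F_J(r)$, we obtain

$$\sum_{k\le J}\tau_k^2(r^k-1)\le F_J(r)\sum_{i\ge0}y_i^2r^i+\sum_{i\ge1}y_i^2(r^i-1). \tag{A.13}$$

Suppose first that $\theta_0F_J(r)\le(1-p_0)/2$. Let $Q_J$ be $Q_0$ truncated at degree $J$. The coefficients $u_l^{(2)}$, $l\le J$, are also those of $(1-Q_J)^{-2}$. Hence

$$y_i(r^i-1)\le(1-Q_J(r))^{-2}-(1-Q_J(1))^{-2}\le CF_J(r).$$

Moreover, $\sum_iy_i\le\sum_l(l+1)u_l^{(2)}<\infty$, because $ES^2<\infty$. So the right side of (A.13) is at most $C_0F_J(r)$, with $C_0$ independent of $J$ and $r$.

By (A.12), choose $k_0$ with $t_k\le\tau_k^2/(2C_0)$ for $k>k_0$. We have shown that

$$\theta_0F_J(r)\le(1-p_0)/2\quad\text{implies}\quad F_J(r)\le2F_{k_0}(r).$$

Choose $r_0>1$ with $2\theta_0F_{k_0}(r_0)<(1-p_0)/2$. The continuous function $\theta_0F_J$ vanishes at 1, and it cannot take the value $(1-p_0)/2$ on $[1,r_0]$. Letting $J\to\infty$ gives $Q_0(r_0)\le(1+p_0)/2<1$.

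Now let $z>1$ satisfy $Q_0(z)<1$, and let $1<r<z^2$. Then $y_i\le Cz^{-i}$, so the right side of (A.13) is at most $C(1+F_J(r))$. By (A.12), $\sup_JF_J(r)<\infty$, that is, $Q_0(r)<\infty$.

The number $z_*=\sup\{z:Q_0(z)<1\}$ lies in $(1,\infty)$, and $Q_0$ is finite on $[0,z_*^2)$. By continuity, $Q_0(z_*)=1$. Thus $z_0=z_*<R$.

*Step* 4 (Lévy's condition). We may now use (A.5). For $K=\lfloor(1+\varepsilon)m\rfloor$ and $j<m$, it gives $d_j(\{K\})\asymp mz_0^j$. Hence $M_n(\{K\})\ge cmz_0^m$ and $1+v_n(\{K\})\le CmV_{m-1}^{1/2}$. By (A.11), $z_0^{2m}=o(nV_{m-1})$. Lemma 2 gives $(\mathrm N_{z_0})$. □

PROOF OF THEOREM 3. (a) Since $W_0(z)\ge1-p_0$, all $g_z$ belong to $\mathscr F_n(\delta,1)$ for large $n$. By (3.1), $d_j(g_z)=\theta_0z^j/(1-Q_0(z))$. Thus

$$v_n(g_\delta)\asymp1+v_n(g_\delta)\asymp V_{m-1}(\delta)^{1/2}.$$

By Lemma 2, $\Lambda_n(g_\delta)\to0$ if and only if $(\mathrm N_\delta)$ holds.

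Let $0<z\le\delta$, write $f_z$ for the function $f$ belonging to $g_z$, and put $r=f_z(m)/f_\delta(m)$. The ratio $d_j(g_z)/d_j(g_\delta)$ is nonincreasing in $j$. Hence $f_z(s)\ge rf_\delta(s)$ for $s\le m$, and $d_j(g_z)\le rd_j(g_\delta)$ for $j\ge m$. It follows that $v_n(g_z)\ge rv_n(g_\delta)$ and $M_n(g_z)\le rM_n(g_\delta)$. So $\Lambda_n(g_z)\le C\Lambda_n(g_\delta)$, and this is trivial for $z=0$. Theorem 1 completes the proof of (a).

(b) We have $Q(z)=\theta\sum_kb(k)\psi_z(k)$, where $\psi_z(s)=\sum_{j<s}z^j$. The class $\{\psi_z:0\le z\le\delta\}$ is linearly ordered and has the square integrable envelope $\psi_\delta$. It is therefore Donsker.

For a Donsker class with square integrable envelope, the Bayesian bootstrap process converges conditionally to the Brownian bridge, almost surely [Præstgaard and Wellner (1993), Theorem 2.1]. By Lemma 1(i), the $\gamma_k$ in (2.2) change $Q$ uniformly by $O(1/n)$ in posterior probability, for almost every data sequence. Independently, the posterior law of $\sqrt n(\theta/\hat\theta-1)$ converges almost surely to $N(0,(1-\lambda_0)^{-1})$.

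Thus $\sqrt n(Q-\hat Q)$ has a Gaussian limit in $C[0,\delta]$, with kernel $\theta_0^2(E\psi_y\psi_z+\theta_0E\psi_yE\psi_z)$. Almost surely $\hat Q\to Q_0$ uniformly, and $Q_0(\delta)<1$. The map $Q\mapsto(1-Q(1))/(1-Q)$ is continuously differentiable near $Q_0$, so the delta method gives the stated limit.

If $\sum_k\beta(k)\delta^k<\infty$, substituting posterior means changes $\hat Q$ uniformly by $O(1/n)$, almost surely. This proves the last assertion. □

PROOF OF COROLLARY 1. We have $G_0(K)\ge\mathscr W_0(K+1)\ge q_{01}\mathscr W_0(K)$. So the sets belong to $\mathscr F_n(1,1)$ for large $n$. For $K=0$ the $d_j$ are constant, and $\Lambda_n\to0$ as in the proof of Lemma 3.

Let $K\ge1$ and $e_K=E[S-K\mid S>K]$. By (3.1), $d_j$ equals a constant $d$ for $j>K$, and $cd\le d_K\le d$. Therefore

$$M_n\le f(K)+Cd\,E\max_{i\le n}(S_i-K)_+\le f(K)+Cd\,x_K^{1/r}e_K.$$

By Hölder's inequality,

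$$E[(S-K)I_{(S>m)}\mid S>K]\le Ce_Kx_K^{1/r-1}\le e_K/2$$

for large $n$, uniformly in $K\le K_n$. Hence

$$v_n\ge t_K^{1/2}E[f(S\wedge m)\mid S>K]\ge t_K^{1/2}(f(K)+cde_K).$$

Thus $\Lambda_n\le Cx_K^{1/r-1/2}\to0$ uniformly, and Theorem 1 applies. □

PROOF OF COROLLARY 2. Here $\sum_jz_0^jt_j^{1/2}<\infty$, and (A.10) gives $d_j((K,\infty))\le C(K+1)z_0^j$. Hence $1+v_n((K,\infty))\le C(K+1)$.

The sequence $\zeta$ is a Gaussian element of the separable Banach space with norm $\sum_jz_0^j|\zeta_j|$. Therefore $\sup_K|Z_n((K,\infty))|/(K+1)$ converges in law to a continuous seminorm of $\zeta$, obtained by extending the sum in (3.3) to all $j$. This seminorm is not almost surely zero, since its term $K=0$ is $(\theta_0/p_0)|\sum_j\zeta_j|$.

A nondegenerate continuous seminorm of a centered Gaussian element of a separable Banach space has a continuous distribution function, strictly increasing on $(0,\infty)$ [Davydov, Lifshits and Smorodina (1998), Section 11]. By Theorem 2, $c_n$ converges in probability to the $(1-\alpha)$-quantile of this law, and $\sup_K|\hat X_n((K,\infty))|/(K+1)$ converges to the same law. The coverage statement follows. □

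## REFERENCES

CONTI, P. L. (1999). Large sample Bayesian analysis for Geo/$G$/1 discrete-time queueing models. *Ann. Statist.* **27** 1785–1807.

CONTI, P. L. (2004). Bootstrap approximations for Bayesian analysis of Geo/$G$/1 discrete-time queueing models. *J. Statist. Plann. Inference* **120** 65–84.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

CSÖRGŐ, S. and TEUGELS, J. L. (1990). Empirical Laplace transform and approximation of compound distributions. *J. Appl. Probab.* **27** 88–101.

DAVYDOV, YU. A., LIFSHITS, M. A. and SMORODINA, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. Amer. Math. Soc., Providence, RI.

FEIGIN, P. D. and TWEEDIE, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* **105** 579–585.

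FOSS, S. and KORSHUNOV, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.* **35** 366–383.

GAVER, D. P. and JACOBS, P. A. (1988). Nonparametric estimation of the probability of a long delay in the $M/G/1$ queue. *J. Roy. Statist. Soc. Ser. B* **50** 392–401.

GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

GRANDELL, J. (1979). Empirical bounds for ruin probabilities. *Stochastic Process. Appl.* **8** 243–255.

HUANG, Z., LAM, H. and LIU, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131 and **34** 33–58.

MASON, D. M. and VAN ZWET, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** 871–884.

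PITTS, S. M. (1994). Nonparametric estimation of the stationary waiting time distribution function for the $GI/G/1$ queue. *Ann. Statist.* **22** 1428–1446.

PRÆSTGAARD, J. and WELLNER, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* **21** 2053–2086.

RAY, K. and VAN DER VAART, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15** 2224–2246.

SHIMIZU, Y. (2021). Confidence intervals of ruin probability under Lévy surplus. arXiv:2112.07405.

VON ROHRSCHEIDT, M. and WICHELHAUS, C. (2017). Bayesian nonparametric inference for $M/G/1$ queueing systems. arXiv:1703.07072.
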